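# Optimal Core-Sets for Balls in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $\epsilon>0$. A subset $S$ is an *$\epsilon$-core-set* if the center of its smallest enclosing ball is a $(1+\epsilon)$-approximate center for $P$. Bădoiu and Clarkson proved that $\lceil 1/\epsilon\rceil$ points always suffice and are sometimes necessary, but obtained no polynomial bound on the time to find them. We give a deterministic, strongly polynomial algorithm that finds them in $O((nd/\epsilon)\log n+d/\epsilon^{O(1)})$ arithmetic operations. We also show that their error bound can be lowered unless $P$ contains a nearly regular simplex, and that their own procedure needs $\Theta(n)$ swaps in the worst case when $1/\epsilon\ge2$ is a fixed integer.

## 1 Introduction

For a finite set $X\subset\mathbb{R}^d$, write $c_X$ and $r_X$ for the center and radius of its smallest enclosing ball. Fix a set $P$ of $n$ points, and put $D(S):=\max_{p\in P}\|p-c_S\|$. A subset $S\subset P$ is an *$\epsilon$-core-set* if $D(S)\le(1+\epsilon)r_P$. Core-sets of size independent of $n$ and $d$ were introduced by Bădoiu, Har-Peled and Indyk [BHI]. Size $\lceil2/\epsilon\rceil$ can be attained in $O(nd/\epsilon+1/\epsilon^5)$ time [BC1], and size $O(1/\epsilon)$ in $O(nd/\epsilon)$ time [Y].

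Bădoiu and Clarkson [BC2] determined that the worst-case size is exactly $k:=\lceil1/\epsilon\rceil$. Their proof is a *swapping procedure*: add to the current $k$-set $S$ the point farthest from $c_S$, keep the $k$-subset of largest radius, and stop when the radius fails to grow. Termination is deduced from finiteness, which allows $\binom nk$ iterations. They obtained $O(k^3)$ iterations for the weaker error $1/(k-1)$, and left the optimal error $1/k$ unresolved.

Clarkson [C] recast such methods as Frank–Wolfe algorithms with "away" steps, and Gärtner and Jaggi [GJ] used this view to get asymptotically optimal sizes for polytope distance. Tight sizes are known when only the radius must be approximated [BK, KS], and there are faster algorithms when only an approximate ball is wanted [ALY]. We know of no earlier polynomial bound for attaining size $k$ and error $1/k$ together.

This paper attains both, in $O(ndk\log n+dk^{O(1)})$ operations (Theorem 4.4). The size cannot be reduced, and the leading term of the running time is within a factor $\log n$ of that for the twice larger core-sets of [BC1]. The proof rests on a stable form of the theorem of [BC2]: error close to $1/k$ is forced only by a nearly regular simplex (Theorem 3.3). Near such a simplex, swapping may pass through $\Omega(n)$ length scales one at a time. Our algorithm uses medians to skip scales, in the spirit of Megiddo's prune-and-search [M].

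Notation is as follows. It suffices to treat $\epsilon=1/k$. The cases $k=1$ and $n\le k$ are trivial, so assume $n>k\ge2$, and set
$$m:=k+1,\qquad \alpha:=1+1/k,\qquad \mu:=1-1/k^2 .$$
A $k$-subset $S$ is *good* if $D(S)\le\alpha r_P$. A *simplex* is a tuple $T=(v_0,\dots,v_k)$ of distinct points of $P$, not necessarily affinely independent. Its *facet* $F_i$ omits $v_i$, and $y_i$ is the centroid of $F_i$. A *largest* facet is one of largest radius. A *swap* takes a largest facet $F_i$ and replaces $v_i$ by a point of $P$ farthest from $c_{F_i}$.

Section 2 shows that swapping alone is too slow. Section 3 develops the geometry, and Section 4 gives the algorithm. Section 5 matches the lower bound of Section 2 for fixed $k$.

## 2 A Lower Bound for Swapping

**Theorem 2.1** *For all $n>k\ge2$ there are $n$ points in $\mathbb{R}^{k+1}$ and a starting set such that none of the first $n-k$ sets visited by the swapping procedure is good.*

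*Proof:* Let $u_0,\dots,u_k\in\mathbb{R}^k$ be the unit vertices of a regular simplex centered at the origin, indexed modulo $m$. Let $e$ be a unit vector orthogonal to $\mathbb{R}^k$. For small $x>0$ and $1\le j\le n$, put
$$\sigma_j:=x^{3^j},\quad \tau_j:=\sigma_j^{3/2},\quad \theta_j:=(-1)^{\lfloor j/k\rfloor},\quad w_j:=-3u_j-2u_{j-1},$$
$$p_j:=u_j+\tau_jw_j+\theta_j\sigma_je .$$
Asymptotic notation refers to $x\to0$ with $n,k$ fixed. We have $\sigma_j^2=o(\tau_j)$, and $\tau_j=o(\sigma_i\sigma_j)$ for $i<j$. The product $\langle u_i,w_j\rangle$ is $-3+2/k$ if $i\equiv j$, is $-2+3/k$ if $i\equiv j-1$, and is $5/k$ otherwise. In particular $\|p_j\|<1$, so $r_P<1$.

The facet of the regular simplex omitting $u_i$ has center $-u_i/k$ and squared radius $\mu$. Both vary smoothly under small displacements $\Delta_j$ of its vertices. To first order,
$$\Delta(r^2)=\frac2k\sum_j\langle u_j+u_i/k,\Delta_j\rangle,\qquad \langle z,\Delta c\rangle=\frac1k\sum_j\langle z,\Delta_j\rangle\quad(z\in\{u_i,e\}).$$
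For the first formula, differentiate the equations $\|p-c\|^2=r^2$ and average over the vertices. For the second, write $c$ as an affine combination of the vertices, and note that $z$ is orthogonal to the facet.

Let $S_t:=\{p_{t+1},\dots,p_{t+k}\}$. Fix $0\le t\le n-m$ and put $c:=c_{S_t}$. Second-order terms are $O(\sigma_{t+1}^2)=o(\tau_{t+1})$, so
$$\langle e,c\rangle=(1+o(1))\theta_{t+1}\sigma_{t+1}/k,\qquad \|u_t-c\|=\alpha+(2-3/k+o(1))\tau_{t+1}/k>\alpha .$$
If $j\not\equiv t$, then $\|p_j-c\|\to\sqrt\mu$. If $j\equiv t$, then
$$\|p_j-c\|^2-\|u_t-c\|^2=-\Theta(\tau_j)-(2+o(1))\theta_j\theta_{t+1}\sigma_j\sigma_{t+1}/k .$$
For $j\le t$ the first term dominates. For $j\ge t+m$ the second dominates. It is positive for $j=t+m$, because $\theta_{t+m}=-\theta_{t+1}$, and it has smaller order for larger $j$. Hence $p_{t+m}$ is the farthest point from $c$, and $S_t$ is not good.

Since $-3+2/k+5/k^2<0$, every facet of $S_t\cup\{p_{t+m}\}$ containing $p_{t+1}$ has squared radius $\mu-\Theta(\tau_{t+1})$. The remaining facet $S_{t+1}$ has squared radius $\mu+o(\tau_{t+1})$. So for small $x$ the procedure, started at $S_0$, visits $S_0,S_1,\dots,S_{n-m}$ in turn. ∎

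Thus the number of swaps has no bound in terms of $\epsilon$ and $d$. With a scan of $P$ for each swap, the procedure takes $\Omega(n^2)$ time.

## 3 Nearly Regular Simplices

From now on the analysis uses coordinates in which $c_P=0$ and $r_P=1$. The algorithm will not need to know them.

A probability vector $\nu$ on a finite set $X$ has a mean $\bar\nu$ and a variance $\operatorname{Var}\nu=\frac12\sum_{x,x'}\nu_x\nu_{x'}\|x-x'\|^2$. For every point $z$,
$$\sum_x\nu_x\|x-z\|^2=\operatorname{Var}\nu+\|\bar\nu-z\|^2 .$$
We write $\operatorname{Var}X$ when $\nu$ is uniform. Taking $z=c_X$ gives
$$\operatorname{Var}\nu+\|\bar\nu-c_X\|^2\le r_X^2. \tag{1}$$
An enclosing ball is smallest exactly when its center is a convex combination of the points on its boundary (see [BK, Corollary 2.5]). We call the coefficients *optimal weights*; their variance is $r_X^2$. Applying (1) in $P$ to optimal weights of $S$, we get
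$$\|c_S\|^2\le1-r_S^2,\qquad D(S)\le1+\sqrt{1-r_S^2}. \tag{2}$$
In particular, a $k$-set that is not good has $r_S^2<\mu$.

Put $g(T):=1-r_T^2$. The bound $\mu r_T^2$ below is Lemma 3.3 of [BC2]. The proofs of (a) and (b) are an away step and a forward step of the Frank–Wolfe method, as in [C].

**Lemma 3.1** *Let $\lambda$ be optimal weights of a simplex $T$, and let $\kappa:=\lambda_{\min}/(1-\lambda_{\min})\le1/k$.*

*(a) Some facet $F$ has $r_F^2\ge(1-\kappa^2)r_T^2\ge\mu r_T^2$.*

*(b) For every $k$-set $S$ and point $a$,*
$$r_{S\cup\{a\}}^2\ge\frac km r_S^2+\frac1k\left(\frac{\|a-c_S\|}{\alpha}\right)^2 .$$

*(c) If a swap from $T$ to $T'$ uses a facet that is not good, then $g(T')\le(1-1/k)g(T)$.*

*Proof:* For (a), delete a vertex of least weight and renormalize. The new weights lie on the boundary sphere of $T$, and their mean is at distance $\kappa r_T$ from $c_T$. Their variance is therefore $(1-\kappa^2)r_T^2$, and (1) applies.

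For (b), give $a$ weight $1/m$ and scale optimal weights of $S$ by $k/m$. The variance is $(k/m)r_S^2+(k/m^2)\|a-c_S\|^2$.

Part (c) follows because $\mu k/m=1-1/k$. ∎

A regular $k$-simplex of circumradius 1 has edge length $\sqrt{2\alpha}$. Call a simplex *$\rho$-regular* if all its edge lengths are within $\rho$ of this value.

**Lemma 3.2** *Let $0\le\beta\le1/(144m^4)$. Suppose that $r_T^2\ge1-\beta$, and that $r_F^2\le\mu+\beta$ for every facet $F$ of $T$. Then*

*(a) $\operatorname{Var}T\ge r_T^2-16m^4\beta^2\ge1-2\beta$;*

*(b) $\|c_{F_i}-y_i\|\le6m\sqrt\beta$ for every $i$;*

*(c) $T$ is $6m^4\sqrt\beta$-regular.*

*Proof:* Lemma 3.1(a) gives $\mu+\beta\ge1-\beta-\kappa^2$. Hence $1/k-\kappa\le k(1/k^2-\kappa^2)\le2k\beta$, and
$$\lambda_{\min}=\kappa/(1+\kappa)\ge1/m-2k\beta>0 .$$
So every vertex is at distance $r_T$ from $c_T$, and $\sum_i|\lambda_i-1/m|\le4m^2\beta$. The centroid $x$ of $T$ therefore has $\|x-c_T\|\le4m^2\beta$. Since $\operatorname{Var}T=r_T^2-\|x-c_T\|^2$, part (a) follows.

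Put $w_i:=v_i-x$ and $\xi:=9m^2\beta$, so that $\sqrt\xi\le1/12$. Then
$$\bigl|\|w_i\|^2-1\bigr|\le\beta+8m^2\beta+16m^4\beta^2\le\xi .$$
As $y_i=x-w_i/k$,
$$\operatorname{Var}F_i=\frac1k\sum_{j\ne i}\|w_j\|^2-\frac{\|w_i\|^2}{k^2}\ge\mu-2\xi .$$
By (1), $\|c_{F_i}-y_i\|^2\le3\xi$, which gives (b).

For $j\ne i$ we now have
$$\|w_j+w_i/k\|^2=\|v_j-y_i\|^2\le\mu+\beta+2\sqrt{3\xi}+3\xi .$$
Expanding the left side yields
$$\tfrac2k\langle w_i,w_j\rangle\le-2/k^2+6\xi+2\sqrt{3\xi}\le-2/k^2+4\sqrt\xi .$$
Thus every squared edge length is at least $2\alpha-4m\sqrt\xi$. The squared lengths sum to $m^2\operatorname{Var}T\le m^2=\binom m2\cdot2\alpha$, so each is also at most $2\alpha+2m^3\sqrt\xi$. They are all within $6m^4\sqrt\beta$ of $2\alpha$, and (c) follows since $2\alpha>1$. ∎

**Theorem 3.3** *Let $0\le\gamma\le1/(288m^4)$. Either $P$ has a $k$-subset $S$ with $D(S)<(1+1/k-\gamma)r_P$, or $P$ has $k+1$ points whose mutual distances are all within $9m^4\sqrt\gamma\,r_P$ of $\sqrt{2+2/k}\,r_P$.*

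*Proof:* Suppose that $D(S)\ge\alpha-\gamma$ for every $k$-subset $S$. By (2), each has $r_S^2\le\mu+\gamma$. Let $T$ be a simplex of largest radius. Applying Lemma 3.1(a,b) to a swap from $T$ gives $r_T^2\ge(1-1/k)r_T^2+(1-2\gamma)/k$, so $r_T^2\ge1-2\gamma$. Now use Lemma 3.2(c) with $\beta=2\gamma$. ∎

Near regularity also makes exact centers easy to compute.

**Lemma 3.4** *Every facet $F$ of a $1/(4m^2)$-regular simplex is affinely independent, and $c_F$ is the point of its affine hull equidistant from its vertices.*

*Proof:* The extreme squared edge lengths $L_-\le L_+$ satisfy $L_+/L_-\le1+1/m^2$. By the pairwise formula for the variance, a proper subset of $F$ has squared radius at most
$$L_+\frac{k-2}{2(k-1)}<L_-\frac{k-1}{2k}\le\operatorname{Var}F\le r_F^2 .$$
By Carathéodory's theorem, $F$ has optimal weights with affinely independent support. That support has radius $r_F$, so it is all of $F$. ∎

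We next replace the radius by a simpler potential. Put $\pi(p):=1-\|p\|^2$, which is nonnegative on $P$. For any $m$-tuple $T$ of points of $P$, define
$$G(T):=m^2-\sum_{i<j}\|v_i-v_j\|^2=m^2(1-\operatorname{Var}T)=m\sum_i\pi(v_i)+\Bigl\|\sum_iv_i\Bigr\|^2. \tag{3}$$
Then $G(T)\ge m^2g(T)\ge0$, and differences of values of $G$ can be computed without knowing $c_P$ or $r_P$. Replacing $v_i$ by $p$ lowers $G$ by
$$k\bigl(\|p-y_i\|^2-\|v_i-y_i\|^2\bigr). \tag{4}$$
If the replacement does not increase $G$, then both vertex sums have norm at most $\sqrt{G(T)}$, so
$$\|p-v_i\|\le2\sqrt{G(T)}. \tag{5}$$
Finally, expanding squares shows that
$$\|p-y\|^2=\alpha+m\|y\|^2-h_y(p)/k,\qquad\text{where } h_y(p):=m\pi(p)+\|p+ky\|^2. \tag{6}$$
Thus maximizing the distance from $y$ is the same as minimizing $h_y$.

Call $T$ *tame* if it is $1/(8m^2)$-regular and $\sqrt{G(T)}\le1/(48m^3)$.

**Lemma 3.5** *Let $T$ be tame, and suppose a swap from $T$ to $T'$ uses a facet that is not good. Then $G(T)>0$, and $T'$ is $1/(4m^2)$-regular. If in addition some largest facet of $T'$ is not good, then*
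$$G(T')\le\left(1-\frac1{2k}\right)G(T).$$

*Proof:* Write $g:=g(T)$ and $G:=G(T)$. Let the swap replace $v_i$ by $a$, and put $c:=c_{F_i}$. By (2), all facets of $T$ have squared radius below $\mu$, so Lemma 3.2 applies with $\beta=g$. By (2) and Lemma 3.1(a), $\|c\|^2\le1/k^2+g$. Since $\|a-c\|>\alpha$, identity (6) gives
$$0\le h_c(a)<mk(\|c\|^2-1/k^2)\le m^2g\le G .$$
So $G>0$. Using Lemma 3.2(b),
$$\|a-v_i\|\le\|a+kc\|+k\|c-y_i\|+\|ky_i+v_i\|\le(6k+2)\sqrt G\le1/(8m^2),$$
which gives the regularity of $T'$.

Under the additional hypothesis, Lemma 3.2 applies to $T'$ with $\beta=g(T')\le(1-1/k)g$. Therefore
$$G(T')/m^2\le g(T')+16m^4g(T')^2\le(1-1/k+16m^4g)g\le\left(1-\frac1{2k}\right)G/m^2 .$$
∎

## 4 Optimal Core-Sets in Near-Linear Time

We need two tools. The first is the gradient iteration of [BC1]. Start with any $c_1\in F$, and set $c_{t+1}:=c_t+(p-c_t)/(t+1)$, where $p\in F$ is farthest from $c_t$. Then $\|c_t-c_F\|\le r_F/\sqrt t$.

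The second is a standard robustness property of the coordinatewise median, which can be found in $O(|A|d)$ time for a set $A$. (Such medians are used for dynamic enclosing balls in [GHM].)

**Lemma 4.1** *If a ball with center $z$ and radius $\rho$ contains at least three quarters of a nonempty finite set $A$, then a coordinatewise median $b$ of $A$ satisfies $\|b-z\|\le2\rho$.*

*Proof:* In each coordinate $l$, at least half of the points $p\in A$ have $|p_l-z_l|\ge|b_l-z_l|$, and at least $|A|/4$ of these lie in the ball. Summing squares over coordinates and over points in the ball gives $(|A|/4)\|b-z\|^2\le|A|\rho^2$. ∎

Let $N$ be the least integer with
$$N\ge30m,\qquad \left(1-\frac1{4k}\right)^{N-1}\le N^{-12}, \tag{7}$$
and put $\delta:=N^{-14}$. Note that $N=O(k\log k)$.

The algorithm does not know $r_P$, so it does not try to recognize a good set. It makes *records* $(S,\Delta)$, always with $|S|\le k$ and $\Delta\ge D(S)$, and returns the set with least $\Delta$. A record *wins* if $\Delta\le\alpha$. It is enough that some record wins.

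The subroutine $\operatorname{Probe}(T)$ computes a swap from $T$ to $T'$ and records $(F,D(F))$ for the facet $F$ used. It then makes the same record for a largest facet of $T'$, and returns
$$\omega:=\sqrt{2k(G(T)-G(T'))}.$$
It finds each facet center by solving the linear system for the equidistant point. If the facet is affinely dependent, or that point is outside its convex hull, the algorithm halts. Otherwise the point is the true center, so the records are always valid.

By Lemmas 3.4 and 3.5, a probe of a tame simplex cannot halt before making a winning record. If it makes none, then
$$0<G(T)\le\omega^2\le2kG(T)\le m^2G(T). \tag{8}$$

**Algorithm.**

*First stage.* Start with any simplex, and do the following $N$ times.

- For each facet $F$, use the gradient iteration to find $\tilde c_F$ within $\delta r_F$ of $c_F$. Let $S$ be a facet maximizing $\max_{v\in F}\|v-\tilde c_F\|$.
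- Find $a\in P$ farthest from $\tilde c_S$. Record $(S,(1+\delta)\|a-\tilde c_S\|)$, and continue with the simplex $S\cup\{a\}$.

Let $T_0$ be the simplex whose facets were examined last, and put $\eta_0:=5N\operatorname{Probe}(T_0)$.

*Second stage.* For $j=0,1,\dots$, perform the following *phase*, with $T=T_j=(v_0,\dots,v_k)$ and $\eta=\eta_j$.

1. (Prune.) Let $B_i$ be the closed ball of radius $\eta$ about $v_i$, and let $A_i:=P\cap B_i$. For $j>0$, find $A_i$ by filtering the previous $A_i$. Let $b_i$ be a coordinatewise median of $A_i$.
2. (Jump.) Let $z_i\in A_i$ be farthest from $y_i':=\frac1k\sum_{l\ne i}b_l$, and let $Z:=(z_0,\dots,z_k)$. Put $U:=Z$ if $G(Z)<G(T)$ and $\|z_i-v_i\|\le\eta/2$ for all $i$. Otherwise put $U:=T$. Let $\omega:=\operatorname{Probe}(U)$.
3. (Compress.) Let $K_i$ consist of the points of $A_i$ within $\sigma:=\omega/N^{13}$ of $b_i$. Let $W_i$ consist of $A_i\setminus K_i$ and, if $K_i\neq\emptyset$, one point $q_i\in K_i$ farthest from the centroid of the $i$th facet of $U$.
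4. (Descend.) Put $U_0:=U$. For $0\le t<N$, let $U_{t+1}$ minimize $G$ among $U_t$ and the tuples obtained from it by replacing, for one $i$, the $i$th vertex by a point of $W_i$. Write $G_t:=G(U_t)$. Take the first $t<N$ with
$$G_t-G_{t+1}\le\frac{G_t-G_N}{4k}+\frac{\omega^2}{N^{12}}, \tag{9}$$
and set $T_{j+1}:=U_t$ and $\eta_{j+1}:=5N\operatorname{Probe}(T_{j+1})$.

The algorithm halts when a step is undefined, or after $Cd(nk\log n+k^C)$ operations, where $C$ is a sufficiently large absolute constant. On halting it returns its best record.

First-stage records are valid because $r_S\le\|a-\tilde c_S\|$. An index satisfying (9) always exists once (8) holds for $U$. Otherwise $G_t-G_N$ would shrink by the factor $1-1/(4k)$ at every step. Then (7) would give $G_{N-1}-G_N\le\omega^2/N^{12}$, so that $t=N-1$ satisfies (9) after all.

**Lemma 4.2** *The first stage does not halt at an undefined step before a record wins. If it ends with no winning record, then the balls of phase $0$ are disjoint, and every tuple with $i$th vertex in $P\cap B_i$ for all $i$, and with potential at most $G(T_0)$, is tame.*

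*Proof:* Consider a round, from $T$ to $T'$, whose record does not win. Then $\|a-c_S\|>\alpha-3\delta>1$, so $a\notin S$. Also $r_S\ge\max_Fr_F-\delta$, whence $r_S^2\ge\max_Fr_F^2-2\delta$. Lemma 3.1(a,b) gives
$$g(T')\le(1-1/k)g(T)+5\delta .$$
By (2), $r_S^2\le\mu+3\delta$, so every facet of $T$ has squared radius at most $\mu+5\delta$.

Since $1-1/k\le(1-1/(4k))^4$, condition (7) yields $g(T_0)\le\delta+5k\delta$. Lemma 3.2 with $\beta=6m\delta$ shows that $T_0$ is $15m^{9/2}\sqrt\delta$-regular, and that $G(T_0)\le12m^3\delta$. As $\sqrt\delta=N^{-7}$ and $N\ge30m$,
$$12m^3\delta\le(48m^3)^{-2},\qquad (15m^{9/2}+36Nm^{5/2})\sqrt\delta\le1/(8m^2).$$
So $T_0$ is tame, and (8) gives $\eta_0\le18Nm^{5/2}\sqrt\delta$. Moving vertices within their balls changes edge lengths by at most $2\eta_0$, so the same inequalities prove the remaining claims. ∎

**Lemma 4.3** *No phase halts at an undefined step before a record wins. If phase $j$ ends and no record has yet won, then*

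*(a) $G(T_{j+1})\le G(U)/N^{10}$ and $\eta_{j+1}\le\sqrt{G(U)}/(6N^3)$;*

*(b) for every $i$, the $i$th ball of phase $j+1$ is contained in $B_i$;*

*(c) for some $i$, that ball contains fewer than three quarters of the points of $A_i$.*

*Proof:* We use induction on $j$. Part (b) for earlier phases shows that filtering computes $P\cap B_i$ correctly. Every $U_t$ has its $i$th vertex in $A_i$, and $G_t\le G(U)\le G(T)\le G(T_0)$. By Lemma 4.2 all these tuples are tame, which gives the first assertion.

By (8), $\sqrt{G(U)}\le\eta/(5N)$. By (5), the total distance moved by vertices in step 4 is at most
$$2N\sqrt{G(U)}\le2\eta/5. \tag{10}$$

(a) Let $T_{j+1}=U_t$. Neither record of its probe wins. So by Lemma 3.5 there are $i$ and $p\in P$ such that replacing the $i$th vertex of $U_t$ by $p$ lowers $G$ by at least $G_t/(2k)$. By (5) and (10),
$$\|p-v_i\|\le\eta/2+2\eta/5+2\eta/(5N)\le\eta,$$
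so $p\in A_i$. If $p\notin K_i$, then $p\in W_i$.

If $p\in K_i$, we compare $p$ with $q_i$. Let $y$ and $\hat y$ be the centroids of the $i$th facets of $U$ and $U_t$. Since $\|p-y\|\le\|q_i-y\|$, we obtain from (10) and (8)
$$k\bigl(\|p-\hat y\|^2-\|q_i-\hat y\|^2\bigr)\le2\|p-q_i\|\cdot k\|\hat y-y\|\le8N\sigma\sqrt{G(U)}\le8\omega^2/N^{12}.$$
In either case, (4) and (9) give
$$\frac{G_t}{2k}-\frac{8\omega^2}{N^{12}}\le G_t-G_{t+1}\le\frac{G_t}{4k}+\frac{\omega^2}{N^{12}} .$$
Hence $G_t\le36k\omega^2/N^{12}\le72k^2G(U)/N^{12}\le G(U)/N^{10}$. By (8), $\eta_{j+1}\le5Nm\sqrt{G_t}\le\sqrt{G(U)}/(6N^3)$.

(b) The new center is within $\eta/2+2\eta/5$ of $v_i$, and the new radius is at most $\eta/(30N^4)$.

(c) Mark the quantities of phase $j+1$ with a star, and suppose that every new ball contains at least three quarters of its $A_i$. Lemma 4.1 gives $\|b_i-v_i^*\|\le2\eta^*$ for all $i$, and so $k\|y_i'-y_i^*\|\le2k\eta^*$.

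By (3) and (8), $h_{y_i^*}(v_i^*)\le G(T^*)\le(\eta^*)^2$. The function $\sqrt{h_y(p)}$ is $k$-Lipschitz in $y$. Since $v_i^*\in A_i$, the choice of $z_i$ and (6) imply
$$h_{y_i'}(z_i)\le h_{y_i'}(v_i^*)\le(2m\eta^*)^2 .$$
Thus $m\pi(z_i)\le4m^2(\eta^*)^2$. Both $z_i$ and $v_i^*$ are within $2m\eta^*$ of $-ky_i'$, so $\|z_i-v_i^*\|\le4m\eta^*$. By (3) and part (a),
$$G(Z)\le\bigl(4m^3+(1+4m^2)^2\bigr)(\eta^*)^2\le25m^4(\eta^*)^2<G(U).$$
So step 2 rejected $Z$, and $U=T$. But then $G(Z)<G(T)$, and (10) gives
$$\|z_i-v_i\|\le4m\eta^*+2\eta/5\le\eta/2$$
for all $i$. These are the conditions for accepting $Z$, a contradiction. ∎

**Theorem 4.4** *Given $n$ points in $\mathbb{R}^d$ and $0<\epsilon<1$, an $\epsilon$-core-set of size at most $\lceil1/\epsilon\rceil$ can be found deterministically with*
$$O\bigl((nd/\epsilon)\log n+d/\epsilon^{O(1)}\bigr)$$
*arithmetic operations and comparisons. The algorithm is strongly polynomial.*

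*Proof:* Ignore the operation limit. We show that a record wins before the limit would be reached. The first stage costs $O(Nnd+dk^{O(1)})$, so assume that none of its records wins.

Write $A_i^j$ for $P\cap B_i$ in phase $j$. Until a record wins, these sets are nonempty, disjoint in $i$, and nested in $j$. By Lemma 4.3(c), each completed phase multiplies $\prod_i|A_i^j|$ by less than $3/4$. The product starts at no more than $n^m$. Hence some record wins, first in a phase $J\le m\log_{4/3}n$.

Forming the sets $A_i^0$ costs $O(ndk)$. By disjointness and (4), phase $j$ costs
$$O\bigl(nd+dk^{O(1)}+NdE_j\bigr),\qquad\text{where } E_j:=\sum_i|A_i^j\setminus K_i^j| .$$
We claim that $\sum_{j\le J}E_j\le15n$.

Let $j\le J-3$, and let $U,\sigma,b_i$ belong to phase $j$. A jump never increases $G$, so three applications of Lemma 4.3(a) give
$$\eta_{j+3}\le\sqrt{G(U)}/(6N^{13})\le\sigma/6 .$$
If $|A_i^{j+3}|\ge\frac34|A_i^j|$, then Lemma 4.1 puts all of $A_i^{j+3}$ within $3\eta_{j+3}$ of $b_i$, and therefore inside $K_i^j$. Otherwise more than a quarter of $A_i^j$ has been pruned. In both cases
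$$|A_i^j\setminus K_i^j|\le4\bigl(|A_i^j|-|A_i^{j+3}|\bigr).$$
These bounds telescope to at most $12n$, and the last three phases contribute at most $3n$. This proves the claim.

The total cost is thus $O\bigl(Nnd+(nd+dk^{O(1)})k\log n\bigr)$. Since $N=O(k\log n)$ and $k^c\log n=O(n+k^{2c})$, this is $O(ndk\log n+dk^{O(1)})$. For large enough $C$, a record wins within the limit. All records are valid, so the returned set has $D(S)\le\alpha r_P\le(1+\epsilon)r_P$.

Every decision is invariant under translation and scaling, which justifies the normalization. Square roots are avoided by comparing squares. Each round or phase selects input points and computes only averages, medians, squared distances and solutions of linear systems formed from them. On rational input all numbers therefore have polynomial length. As $k<n$, the algorithm is strongly polynomial. ∎

## 5 An Upper Bound for Swapping

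The same lemmas bound the procedure of [BC2]. Geometric convergence of a local search can give its exact guarantee in time that depends on the bit size of the input; see [FKS]. To avoid that dependence, we show that input points are permanently discarded at regular intervals, a type of argument that goes back to Tardos [T].

**Theorem 5.1** *From any starting set, the swapping procedure visits a good set within $O(nk\log k)$ iterations.*

*Proof:* The procedure cannot stop at a set $S$ that is not good. Indeed $r_S^2<\mu$, and by Lemma 3.1(a,b) the next squared radius is at least $(1-1/k)r_S^2+\mu/k>r_S^2$.

Suppose it visits $S_0,\dots,S_M$, none of them good. Let $T_t$ be $S_t$ together with its farthest point, so that $T_{t+1}$ is a swap of $T_t$. Put $G_t:=G(T_t)$. For $N\le t<M$, Lemma 3.1(c) gives $g(T_t)\le\delta$, so $T_t$ is tame by Lemma 3.2. By Lemma 3.5,
$$G_t>0,\qquad G_{t+1}\le\left(1-\frac1{2k}\right)G_t\qquad(N\le t\le M-2).$$
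By (5), the total movement of the vertices from a time $u\ge N$ to time $M-1$ is at most $8k\sqrt{G_u}<1$. All edges are longer than 1, so during this period no point occupies two different positions of the tuple.

Let $N\le t\le M-1-N$, and let the swap at time $t$ replace $v$ by $a$. Suppose that each of $v$ and $a$ occurs somewhere in $T_{t+N},\dots,T_{M-1}$. Then $\|v-a\|\le8k\sqrt{G_{t+N}}$ and $m\pi(v)\le G_{t+N}\le N^{-12}G_t$. By (3),
$$G_t-G_{t+1}\le m\pi(v)+2\sqrt{G_t}\,\|v-a\|\le(N^{-12}+16kN^{-6})G_t<\frac{G_t}{2k},$$
a contradiction. So some point makes its last appearance before time $M$ during the interval $[t,t+N-1]$. Taking $t=N,2N,\dots$ gives $M\le(n+2)N$. ∎

## 6 Conclusions

Core-sets of the exact worst-case size $\lceil1/\epsilon\rceil$ can be constructed in time nearly linear in $nd/\epsilon$, apart from a term independent of $n$. Nearly regular simplices are the only obstacle to a smaller error. They also force the original swapping procedure to take $\Theta(n)$ iterations for fixed $k$.

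The exponent in the additive term $d/\epsilon^{O(1)}$ is large, mainly because the first stage uses the simplest solver for small sets; we have not tried to reduce it. We do not know whether the factor $\log n$ can be removed.

## References

[ALY] Z. Allen-Zhu, Z. Liao, and Y. Yuan. Optimization algorithms for faster computational geometry. *Proc. ICALP*, 2016.

[BC1] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *Proc. SODA*, 2003.

[BC2] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. Manuscript, May 2006; *Computational Geometry* 40, 2008.

[BHI] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. *Proc. STOC*, 2002.

[BK] R. Brandenberg and S. König. No dimension independent core-sets for containment under homothetics. arXiv:1010.4229.

[C] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms* 6, 2010.

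[FKS] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. arXiv:1807.05443, Appendix B.

[GHM] J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054.

[GJ] B. Gärtner and M. Jaggi. Coresets for polytope distance. *Proc. SoCG*, 2009.

[KS] M. Kerber and R. Sharathkumar. Approximate Čech complexes in low and high dimensions. arXiv:1307.3272.

[M] N. Megiddo. Linear-time algorithms for linear programming in $\mathbb{R}^3$ and related problems. *SIAM Journal on Computing* 12, 1983.

[T] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5, 1985.

[Y] E. A. Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization* 19, 2008.
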